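# Equilibrium Curing Rates Against Networked SIS Epidemics Without a Fixed Point Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a game of Hota and Sundaram in which the nodes of each degree $k$ buy a curing rate at unit cost $c_k>0$. Infection probabilities follow the degree-based mean-field approximation of the Susceptible-Infected-Susceptible (SIS) epidemic on an uncorrelated network with finitely many degrees. We give a short, elementary proof of their main result, the existence of a degree based equilibrium. The proof rests on one tangent-line inequality and on maximizing a linear function over a compact set. When probabilities are perceived correctly, it applies to all positive costs. Under nonlinear probability weighting, it applies when the weighting functions are differentiable, increasing, and convex on a common interval $[z,1]$, and $kc_k\ge 1/(1-z)$ for all $k$. This includes the original hypothesis and allows unequal costs. We also recover the original results on when equilibrium curing rates vanish.

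## 1. Introduction

A node that invests in recovering from an infection also protects its neighbors. When such investments are made independently, the first question is whether they admit an equilibrium. For SIS epidemics this is not obvious, since the infection probabilities depend on the curing rates only through an implicit equation.

Omic et al. (2009) studied the choice of curing rates under the N-Intertwined Mean Field Approximation, whose convexity properties were examined by Van Mieghem and Omic (2013). Hota and Sundaram (2018a), cited below as [HS], posed the game under the degree-based mean-field (DBMF) approximation and allowed for prospect-theoretic probability weighting. Related DBMF games in which nodes decide whether to adopt protection appear in Hota and Sundaram (2018b) and Satapathi and Hota (2024).

The main result of [HS] is that a *degree based equilibrium* (DBE) exists. They prove this for all positive costs under true perception (their Proposition 1), and for equal, sufficiently high costs under probability weighting (their Proposition 4). Their proof, the only one we know of, differentiates the steady-state equation twice to obtain convexity. It then extends convexity and continuity across the epidemic threshold and applies the theorem of Rosen (1965), which rests on Kakutani's fixed point theorem. The weighted case needs a further estimate based on Jensen's inequality.

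In this paper, we use the *infection probabilities* as coordinates instead of the curing rates. The marginal benefit of curing is then an explicit function, and it does not increase when another degree class becomes more infected. This suggests a construction: **among the endemic states at which no class wants to cure more, take one with the largest total infection.** That state is an equilibrium. Under true perception with low costs, we instead write down a disease-free equilibrium in closed form. The argument needs no fixed point theorem, no implicit differentiation, and no proof that the costs are convex or continuous in the curing rates.

Theorems 2 and 3 below give the two existence results, the second under a weaker cost condition than in [HS]. Propositions 1 and 2 recover their results on vanishing curing rates. For completeness, Appendix A proves the threshold theorem that [HS] state without proof.

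The extremal step is the classical least-element argument for complementarity problems with Z-functions (Cottle and Veinott, 1972; Tamir, 1974), which we prove in the form needed. Our contribution is to exhibit this structure in the curing game and to check global optimality with a single inequality.

## 2. Preliminaries

### 2.1 Probability weighting functions

A decision-maker with weighting function $w:[0,1]\to[0,1]$ treats a probability $x$ as if it were $w(x)$ (Kahneman and Tversky, 1979). Every weighting function in this paper either is the identity (*true perception*) or satisfies the following assumption.

**Assumption 1.** The function $w$ is increasing, with $w(0)=0$ and $w(1)=1$. It is differentiable on $(0,1)$ and convex on $[z,1]$ for some $z\in(0,1)$, and $w'(x)\to\infty$ as $x\to1$.

Assumption 1 of [HS] implies this one, with $z$ equal to their inflection point $x_{\min,w}$. For the functions $w(x)=\exp(-(-\ln x)^\alpha)$, $0<\alpha<1$, of Prelec (1998), one can take $z=1/e$.

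We write $w'(1):=\lim_{x\to1}w'(x)$. A differentiable convex function has a continuous derivative, so $w':[z,1]\to[0,\infty]$ is continuous.

### 2.2 The degree-based mean-field model

Consider an uncorrelated network with a finite set $\mathcal D$ of positive degrees. Let $q_k>0$ be the probability that a random neighbor has degree $k$, so that $\sum_kq_k=1$. The infection rate is $1$, and nodes of degree $k$ are cured at rate $\delta_k\ge0$. We work with the rescaled rates $a_k:=\delta_k/k$. The DBMF dynamics (Pastor-Satorras and Vespignani, 2001) on $[0,1]^{\mathcal D}$ are

$$\dot y_k=k\big[(1-y_k)V-a_ky_k\big],\qquad V:=\sum_iq_iy_i. \tag{1}$$

Let $R:=\sum_iq_i/a_i\in(0,\infty]$. On $(0,\infty)$, the function $t\mapsto\sum_iq_i/(a_i+t)$ decreases strictly from $R$ to $0$. If $R>1$, let $v>0$ be the point where it equals $1$. Otherwise let $v:=0$. In both cases $u_i:=1/(a_i+v)$ is finite, and the steady-state infection probabilities are $x_i:=vu_i$. These definitions give

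$$x_i=1-a_iu_i,\qquad v=\sum_iq_ix_i,\qquad \sum_iq_iu_i=\min\{1,R\}. \tag{2}$$

They also show that $v\le1$ and that $v$ is nonincreasing in each $a_i$.

Conversely, every $x\in(0,1]^{\mathcal D}$ is the steady state of the rates

$$a_i=v\,\frac{1-x_i}{x_i},\qquad\text{where } v=\sum_jq_jx_j, \tag{3}$$

because $\sum_iq_i/(a_i+v)=\sum_iq_ix_i/v=1$. Equation (3) is the DBMF analogue of equation (6) in Van Mieghem and Omic (2013).

The following known result, Theorem 1 of [HS], explains why $x$ is the relevant state. It is proved in Appendix A and is not used in Section 3.

**Theorem 1.** *If $R\le1$, then $0$ is the only stationary state of (1), and it is globally asymptotically stable. If $R>1$, then $0$ is unstable and the positive vector $x$ is the only other stationary state. In that case $x$ is locally exponentially stable and attracts every nonzero initial state.*

## 3. Equilibrium Curing Rates

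The nodes of degree $k$ act as one player, called *class $k$*, with weighting function $w_k$ and unit cost $c_k>0$. Put $b_k:=kc_k$. Class $k$ minimizes

$$J_k(a):=w_k(x_k)+c_k\delta_k=w_k(x_k)+b_ka_k .$$

A profile is *feasible* if $0\le\delta_k\le1/c_k$, that is, $0\le a_k\le1/b_k$, for all $k$.

**Definition 1** ([HS]). A DBE is a feasible profile at which no class can lower its cost by switching to another feasible rate.

The choice $a_k=0$ always gives $x_k=1$ and $J_k=1$. Moreover, $J_k(a)\le1$ implies $a_k\le1/b_k$. Hence a nonnegative profile is feasible as soon as no class gains by switching to zero.

We begin with two lemmas that serve both kinds of perception. Bars denote values after a deviation, and $\Delta$ denotes the change, as in $\Delta v=\bar v-v$.

**Lemma 1.** *Let $a\ge0$ satisfy $R\ge1$, and put*

$$S:=\sum_iq_iu_i^2,\qquad g_k:=u_k^2\Big(v+\frac{q_ka_ku_k^2}{S}\Big).$$

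*If class $k$ alone switches to any rate $\bar a_k\ge0$, then $\Delta x_k\ge-g_k\,\Delta a_k$.*

**Proof.** The graph of $1/t$, $t>0$, lies above its tangents, so

$$\Delta u_i\ge-u_i^2(\Delta v+\Delta a_i)\qquad\text{for all } i. \tag{4}$$

By (2), $\sum_iq_i\Delta u_i\le0$. Summing (4) with weights $q_i$ therefore gives

$$\Delta v\ge-\frac{q_ku_k^2}{S}\,\Delta a_k. \tag{5}$$

For $i\ne k$, (2) and (4) give $\Delta x_i=-a_i\Delta u_i\le a_iu_i^2\Delta v$. Hence

$$q_k\Delta x_k=\Delta v-\sum_{i\ne k}q_i\Delta x_i\ \ge\ \Big(1-\sum_{i\ne k}q_ia_iu_i^2\Big)\Delta v=\big(vS+q_ka_ku_k^2\big)\Delta v,$$

where the last step uses $1=\sum_iq_iu_i=\sum_iq_i(a_i+v)u_i^2$. The coefficient of $\Delta v$ is positive, so substituting (5) proves the claim. ∎

When $v>0$, the slope $-g_k$ is a rescaling of the derivative computed in [HS]. We now express it in the coordinates (3). Since $u_i=x_i/v$ and $a_ku_k=1-x_k$,

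$$g_k(x)=\frac{x_k^2}{\sum_iq_ix_i}\left(1+\frac{q_kx_k(1-x_k)}{\sum_iq_ix_i^2}\right),\qquad x\in(0,1]^{\mathcal D}. \tag{6}$$

The variables $x_i$ with $i\neq k$ appear only in denominators. Therefore the perceived marginal benefit of curing,

$$F_k(x):=w_k'(x_k)\,g_k(x),$$

is nonincreasing in $x_i$ for every $i\ne k$.

**Lemma 2.** *Let $z\in[0,1)$. Suppose that every $w_k$ is convex on $[z,1]$, and that every feasible profile has $x_k\ge z$ for all $k$. If some $\ell\in(0,1]^{\mathcal D}$ satisfies $\ell_k\ge z$ and $F_k(\ell)\le b_k$ for all $k$, then there is a DBE with $v>0$.*

**Proof.** The set

$$K:=\{x:\ \ell_k\le x_k\le1\ \text{ and }\ F_k(x)\le b_k\ \text{ for all } k\}$$

is nonempty and compact. Let $x$ maximize $\sum_kx_k$ over $K$, and define $a$ by (3).

Suppose that $x_k<1$ and $F_k(x)<b_k$ for some $k$. A small increase of $x_k$ preserves both inequalities and increases no other $F_i$. This contradicts maximality. Thus, for each $k$, either $a_k=0$ or $F_k(x)=b_k$.

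Now let class $k$ switch to any rate $\bar a_k\ge0$ for which $\bar x_k\ge z$. By convexity of $w_k$ and Lemma 1,

$$\Delta J_k\ \ge\ w_k'(x_k)\Delta x_k+b_k\Delta a_k\ \ge\ \big(b_k-F_k(x)\big)\Delta a_k\ \ge\ 0 .$$

This covers $\bar a_k=0$, so $a$ is feasible. By hypothesis it then covers every feasible deviation, so $a$ is a DBE. ∎

### 3.1 Equilibria under true perception

**Theorem 2.** *Suppose that every $w_k$ is the identity. Then a DBE exists for all costs $c_k>0$. More precisely, let*

$$r_k:=(b_k/q_k)^{1/3},\qquad A:=\sum_iq_ir_i,\qquad B:=\sum_iq_ir_i^2 .$$

*If $AB>1$, there is a DBE with $v>0$. If $AB\le1$, the rates $\delta_k=kA/r_k$ form a DBE with $v=0$.*

**Proof.** Let $AB>1$. By (6), as $\varepsilon\downarrow0$,

$$g_k(\varepsilon r)\to\frac{q_kr_k^3}{AB}=\frac{b_k}{AB}<b_k .$$

So Lemma 2 applies with $z=0$ and $\ell=\varepsilon r$ for small $\varepsilon$.

Let $AB\le1$, and take $a_k=A/r_k$. Then $R=1$, $v=0$, $u_k=r_k/A$ and $S=B/A^2$, so $g_k=b_k/(AB)\ge b_k$. Raising $a_k$ cannot help class $k$, since $x_k=0$ already. Lowering it gives $\Delta J_k\ge(b_k-g_k)\Delta a_k\ge0$ by Lemma 1. Thus $a$ is feasible and is a DBE. ∎

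The next result recovers Proposition 2 of [HS]. As in their proof, we compare the equilibrium cost with the cost of not curing.

**Proposition 1.** *Suppose that every $w_k$ is the identity, and consider any DBE.*

1. *We have $\delta_k=0$ if and only if $kc_kv\ge1$. In particular, $c_k<1/k$ implies $\delta_k>0$. If all costs $c_k$ are equal and $\delta_j=0$, then $\delta_k=0$ for all $k>j$.*
2. *If $c_k\ge1/k$ for all $k$, then $\delta=0$, unless $\mathcal D=\{k\}$ and $c_k=1/k$. In that exceptional case every feasible rate has cost $1$.*

**Proof.** By (2), $J_k=1-a_k(u_k-b_k)$.

If $a_k>0$, then $J_k\le1$ gives $b_k\le u_k$, so $b_kv\le x_k<1$. If $a_k=0$, a switch to a small $\varepsilon>0$ must cost at least $1$. Hence $b_k\ge\bar u_k\ge1/(v+\varepsilon)$, and so $b_kv\ge1$. This proves the first part.

Now let all $b_k\ge1$. Then $u_k\ge b_k\ge1$ if $a_k>0$, and $u_k=1/v\ge1$ if $a_k=0$. By (2), all $u_k=1$, so $R\ge1$ and all $a_k=1-v$.

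Suppose that $v<1$. Then all $a_k>0$, so $b_k=1$ and $J_k=1$ for all $k$. If $|\mathcal D|\ge2$, let one class $k$ halve its rate. The $\bar u_i$ have weighted mean $1$ and $\bar u_k$ is strictly the largest, so $\bar u_k>1$. Then $\bar J_k<1$, a contradiction. If $|\mathcal D|=1$, we are in the exceptional case, where $x_k=1-a_k$ and $J_k=1$ for all $a_k\in[0,1]$. ∎

### 3.2 Equilibria under nonlinear perception

Following [HS], we use high costs to keep the infection probabilities in the range where the weighting functions are convex.

**Theorem 3.** *Let $z\in(0,1)$. Suppose that, for every $k$, the function $w_k$ is the identity or satisfies Assumption 1 with this $z$, and that $kc_k\ge1/(1-z)$. Then a DBE exists.*

**Proof.** Every feasible profile has $a_i\le1-z$ for all $i$. By (2), some $u_j\le1$, so $v\ge1-a_j\ge z$. Hence $x_k=v/(v+a_k)\ge z$ for all $k$.

Take $\ell=(z,\dots,z)$. By (6) and the convexity of $w_k$,

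$$g_k(\ell)=z+q_k(1-z)\le1,\qquad w_k'(z)\le\frac{1-w_k(z)}{1-z}\le b_k .$$

Thus $F_k(\ell)\le b_k$, and Lemma 2 applies. ∎

Proposition 4 of [HS] is the special case in which all $w_k$ have the same inflection point $z$ and all costs equal some $c_0>1/(1-z)$. Theorem 3 also allows different costs, different inflection points (take $z$ to be the largest), and a mixture of true and nonlinear perception.

Finally, we recover Proposition 5 of [HS]. As they observed, it comes from the infinite slope of $w_k$ at $1$.

**Proposition 2.** *If $w_k$ satisfies Assumption 1, then $\delta_k>0$ at every DBE, whatever the positive costs.*

**Proof.** Suppose that $a_k=0$, and let class $k$ switch to a small $\varepsilon>0$. Since $\bar v\le1$, we have $\bar x_k\le s:=1/(1+\varepsilon)$. By convexity, its perceived infection probability falls by at least

$$1-w_k(s)\ge w_k'(s)(1-s)=w_k'(s)\,s\,\varepsilon .$$

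For small $\varepsilon$ this exceeds the added cost $b_k\varepsilon$, a contradiction. ∎

**Remark 1** (Ties). In [HS], a class whose optimal cost is $1$ breaks the tie in favor of the rate $0$. Theorems 2 and 3 remain valid under this rule. If $|\mathcal D|\ge2$ and $\Delta a_k\ne0$, the numbers $\Delta v+\Delta a_i$ cannot all vanish. Then (5) and Lemma 1 are strict, so each class has a unique best response at the equilibria we construct. If $|\mathcal D|=1$, every minimizer of the single cost function is a DBE, and the rule selects one of them. In the exceptional case of Proposition 1 it selects $\delta=0$.

**Remark 2** (Normalization). The formula for $q_k$ printed in [HS] divides by the mean degree minus one, which would give $Q:=\sum_kq_k>1$. Replacing $(q,v,\delta,c)$ by $(q/Q,\,v/Q,\,\delta/Q,\,Qc)$ restores our normalization. It preserves $R$, $x$, $J$ and feasibility, and only rescales time in (1). Since it increases the unit costs, Theorems 1–3 and Proposition 2 hold under either reading. Proposition 1 uses $\sum_kq_k=1$, as does the proof of its counterpart in [HS].

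## 4. Conclusion

When the curing game is written in terms of infection probabilities, each class's marginal benefit is monotone in the coordinates of the other classes. This gives an elementary construction of a DBE for all positive costs under true perception, and for $kc_k\ge1/(1-z)$ under weighting functions that satisfy Assumption 1 with a common $z$. The argument does not settle existence under nonlinear weighting at lower costs, where a deviation can reach the concave part of a weighting function.

## Appendix A. Proof of Theorem 1

Results of this kind go back to Lajmanovich and Yorke (1976). We use a weighted $\ell_1$ distance, a standard Lyapunov function for monotone systems (see Coogan, 2019).

The cube $[0,1]^{\mathcal D}$ is invariant, since $\dot y_k\ge0$ where $y_k=0$ and $\dot y_k\le0$ where $y_k=1$. A nonzero stationary state has $V>0$ and $y_k=V/(a_k+V)$, so $\sum_iq_i/(a_i+V)=1$. Such a state therefore exists exactly when $R>1$, and then it equals $x$.

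For any value of $R$, the dynamics (1) can be written as

$$\frac{u_k}{k}\,\dot y_k=u_k(1-y_k)(V-v)-(y_k-x_k). \tag{7}$$

Define

$$L:=\sum_k\frac{q_ku_k}{k}|y_k-x_k|,\qquad E:=\sum_kq_k|y_k-x_k|,$$

$$M:=\sum_k\frac{q_ku_k}{k}\,y_k,\qquad W:=\sum_kq_ku_ky_k .$$

The quantities $L$ and $E$ are within constant factors of each other, and so are $M$, $W$ and $V$. From (7), (2) and $|V-v|\le E$, for almost every $t$,

$$\dot L\le(1-W)E-E=-WE\le-\gamma VL \tag{8}$$

with a constant $\gamma>0$.

If $R\le1$, then $x=0$ and $V=E$. Hence $\dot L\le-\gamma'L^2$ for some $\gamma'>0$, which gives global asymptotic stability.

If $R>1$, summing (7) with weights $q_k$ gives $\dot M=W(v-V)$. Choose $\mu>0$ such that $M\le\mu$ implies $V\le v/2$. Then $M$ grows exponentially while $0<M\le\mu$. So $0$ is unstable, and $M(t)\ge\min\{M(0),\mu\}$ for all $t\geq 0$. Along every nonzero trajectory, $V$ is therefore bounded below by a positive constant, which can be chosen uniformly for initial states near $x$. By (8), $L$ decays exponentially. ∎

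## References

Coogan, S. (2019). A contractive approach to separable Lyapunov functions for monotone systems. *Automatica*, 106. arXiv:1704.04218.

Cottle, R.W. and Veinott, A.F., Jr. (1972). Polyhedral sets having a least element. *Mathematical Programming*, 3, 238–249.

Hota, A.R. and Sundaram, S. (2018a). [HS] Game-theoretic choice of curing rates against networked SIS epidemics by human decision-makers. arXiv:1810.01293.

Hota, A.R. and Sundaram, S. (2018b). Game-theoretic vaccination against networked SIS epidemics and impacts of human decision-making. arXiv:1703.08750.

Kahneman, D. and Tversky, A. (1979). Prospect theory: An analysis of decision under risk. *Econometrica*, 47, 263–291.

Lajmanovich, A. and Yorke, J.A. (1976). A deterministic model for gonorrhea in a nonhomogeneous population. *Mathematical Biosciences*, 28, 221–236.

Omic, J., Orda, A., and Van Mieghem, P. (2009). Protecting against network infections: A game theoretic perspective. In *Proceedings of IEEE INFOCOM*.

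Pastor-Satorras, R. and Vespignani, A. (2001). Epidemic spreading in scale-free networks. *Physical Review Letters*, 86, 3200–3203.

Prelec, D. (1998). The probability weighting function. *Econometrica*, 66, 497–527.

Rosen, J.B. (1965). Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 33, 520–534.

Satapathi, A. and Hota, A.R. (2024). Game-theoretic protection adoption against networked SIS epidemics. arXiv:2407.03126.

Tamir, A. (1974). Minimality and complementarity properties associated with Z-functions and M-functions. *Mathematical Programming*, 7, 17–31.

Van Mieghem, P. and Omic, J. (2013). In-homogeneous virus spread in networks. arXiv:1306.2588.
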